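# A Deterministic (17/23 − ε)-Approximation Algorithm for Maximum Triangle Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum triangle packing problem in complete graphs with nonnegative edge weights. Chen, Tanahashi, and Wang designed a randomized algorithm for it whose expected ratio is slightly above 0.52. A recent algorithm of Wang, Yu, and Yu for weighted 3-set packing raises the ratio to $\frac23-\epsilon$. For every constant $\epsilon>0$, we give a deterministic polynomial-time algorithm with ratio $\frac{17}{23}-\epsilon$, where $\frac{17}{23}>0.739$.

## 1 Introduction

An instance of the *maximum triangle packing problem* (MTP) is a complete graph $G=(V,E)$ with nonnegative rational edge weights, where 3 divides $|V|$. A *triangle packing* is a partition of $V$ into triples, and its weight is the total weight of the edges inside the triples. We seek a triangle packing of maximum weight. The problem is MAX SNP-hard [8], and it is NP-hard to approximate within a ratio of 0.9929 [5].

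The first algorithms to pass the ratio $\frac12$ were based on cycle covers. Hassin and Rubinstein [6, 7] obtained an expected ratio of $\frac{43}{83}(1-\epsilon)$. Chen, Tanahashi, and Wang [3] refined their method and stated an expected ratio of $\frac{88.85}{169}(1-\epsilon)$. This was later corrected to about $0.523$ [4], and van Zuylen [16] matched the corrected ratio deterministically.

Later progress came from weighted 3-set packing, which contains MTP as a special case. Following Berman [1] and Neuwohner [11], Thiery and Ward [13] reached the ratio $1/1.786$, Thiery [12] approached $1/\sqrt3$, and Tong and Xu [14] reached $1/1.6908$. The best ratio for MTP that we know of in the literature is $\frac23-\epsilon$, due to Wang, Yu, and Yu [15]. For metric weights, Zhao and Xiao [17] obtained $0.66835-\epsilon$, improving on Chen et al. [2].

In this paper, we achieve the ratio $\frac{17}{23}-\epsilon$ deterministically, for arbitrary nonnegative weights and any constant $\epsilon>0$. This improves all the ratios above for MTP, including the metric one. The algorithm runs a local search many times. Each run charges a price for using a vertex, and the prices are adjusted between runs. The search may keep one edge of a triangle that it destroys, so the analysis relies on the weight of a triangle being the sum of its edge weights. As in [15], the degree of the polynomial bounding the running time is exponential in $1/\epsilon$.

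## 2 Basic Definitions

Let $n=|V|$ and $N=n/3$. A *pair* is a set of two vertices, a *triangle* is a set of three vertices, and a *piece* is a pair or a triangle. The weight $w(S)$ of a piece $S$ is the total weight of the edges inside it. A *layout* is a set $\mathcal A$ of disjoint pieces, and $w(\mathcal A)$ is their total weight. A vertex lying in no piece of $\mathcal A$ is *uncovered*. Every layout has at most $\frac32N$ pieces.

If $\mathcal A$ contains $m$ pairs, then its number of uncovered vertices is
$$m+3(N-|\mathcal A|). \tag{1}$$
Hence a layout with at most $N$ pieces can be completed to a triangle packing without losing weight: give each pair an uncovered vertex, and group the remaining vertices arbitrarily. Partial packings of this kind are also used in [2, 17].

For a function $f$ on $V$ and a set $S\subseteq V$, we write $f(S)=\sum_{u\in S}f(u)$. Functions on sets are summed over families of sets in the same way, counting multiplicities. We abbreviate $S\setminus\{u\}$ to $S-u$ and $\max\{x,0\}$ to $x^+$. Since $(x+d)^+\le|x^++d|$, all real numbers $x,d$ satisfy
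$$((x+d)^+)^2\le (x^+)^2+2x^+d+d^2. \tag{2}$$

## 3 Sketch of Wang, Yu, and Yu's Algorithm

From now on, fix an instance $G$, a maximum-weight triangle packing $\mathcal Opt$ of $G$, and a rational constant $0<\epsilon\le1$. Let $T_u$ denote the triangle of $\mathcal Opt$ containing the vertex $u$.

The algorithm in [15] treats triangles as indivisible sets. It first performs a local search with exchanges of bounded size, using the sum of the $\frac{12}{7}$-th powers of the weights as its objective. It then greedily applies small exchanges that increase the true weight.

Its analysis unfolds the intersection graph of the local optimum and $\mathcal Opt$ into a tree. A profitable exchange in the tree projects to a profitable exchange in the instance. A recursion on the tree therefore splits the objective value of each current set into amounts that pay for the optimal sets. Averaging over the depth of the recursion makes the unpaid part small.

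We borrow this technique. Lemmas 5 and 6 below extend the projection argument and the recursion of [15, Section 5] to exchanges in which a destroyed triangle leaves a pair behind. We prove both lemmas in full. Our algorithm uses neither powers of the weights nor the second phase of [15].

## 4 The New Algorithm

The algorithm rests on two ideas. The first is to keep the local optimum from covering too much. Local search gives its weakest guarantee for an optimal triangle that meets three current triangles. We do not know the optimal triangles, but prices can limit how often each vertex is used over many runs. This limits the average obstruction of every optimal triangle at once. The price update is the standard projected subgradient step, and we analyze it by a quadratic drift argument (see, e.g., [10]), with an extra term in the potential that depends on $\mathcal Opt$.

The second idea is to admit pairs at a discount. A pair saves some weight when a triangle loses a vertex, but it can also obstruct later exchanges. The discount balances these effects. In particular, the search is non-oblivious in the sense of [9].

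We use the parameters
$$h=\left\lceil\frac{41}{\epsilon}\right\rceil,\quad k=4^{h+1},\quad \zeta=\frac{\epsilon}{N},\quad \lambda=\frac{\zeta}{k^2},\quad \eta=\frac{\epsilon}{144n},\quad K=\left\lceil\frac{8}{\epsilon\eta}\right\rceil .$$
The first three steps prepare the instance.

1. If $N<624k^2/\epsilon^2$, then solve the instance by exhaustive search and halt. If all weights are 0, then output any triangle packing and halt.
2. Build a triangle packing by repeatedly taking a heaviest triangle on the unused vertices. Divide all edge weights by the weight of this packing.
3. Set the *price* $p(u)$ of each vertex $u$ to 0. (*Comment:* Prices will always be nonnegative.)

**Lemma 1.** *After Step 2, $1\le w(\mathcal Opt)\le3$, and every layout has weight at most $\frac92$.*

*Proof.* The greedy packing has weight 1. Charge each triangle of $\mathcal Opt$ to the first greedy triangle that meets it, which is at least as heavy. Each greedy triangle is charged at most three times, so $w(\mathcal Opt)\le 3$. Any $N$ or fewer pieces of a layout weigh at most $w(\mathcal Opt)$ in total, and a layout has at most $\frac32N$ pieces. This gives the second claim. □

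Given the prices, define the *value* of a piece $S$ by
$$
\operatorname{val}(S)=\begin{cases}
12w(S)-12p(S)&\text{if $S$ is a pair,}\\
\max\{17w(S)-64p(S),\ 12w(S)-24p(S)\}&\text{if $S$ is a triangle.}
\end{cases}
$$
A triangle is *cheap* if the first expression attains the maximum, and *costly* otherwise. Every piece satisfies $\operatorname{val}(S)\le17w(S)$. The *load* of a vertex $u$ in a layout is
$$
\ell(u)=\begin{cases}
4&\text{if $u$ is in a cheap triangle of the layout,}\\
2&\text{if $u$ is in a costly triangle of the layout,}\\
1&\text{if $u$ is in a pair of the layout,}\\
0&\text{if $u$ is uncovered.}
\end{cases}
$$
The *score* of a layout $\mathcal A$ is
$$\operatorname{val}(\mathcal A)-\frac\lambda2\left((|\mathcal A|-N)^+\right)^2 .$$
A *move* deletes at most $k$ pieces from a layout and then inserts at most $k$ pieces, so that the result is again a layout.

The algorithm performs $K$ *rounds*, each consisting of Steps 4 through 6.

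4. Start with $\mathcal A=\emptyset$. While some move increases the score of $\mathcal A$ by more than $\zeta/2$, apply such a move.
5. Take the $N$ heaviest pieces of $\mathcal A$, or all of them if $|\mathcal A|\le N$. Complete them to a triangle packing $P$, and record $P$. (*Comment:* This step does not change $\mathcal A$.)
6. Compute the loads in $\mathcal A$ under the current prices. Then replace each price $p(u)$ by $\left(p(u)+\eta\left(\ell(u)-\frac{64}{23}\right)\right)^+$.

After the last round, it performs one more step.

7. Output the heaviest recorded triangle packing.

**Lemma 2.** *For fixed $\epsilon$, the algorithm runs in polynomial time.*

*Proof.* Exhaustive search is used only on graphs with a bounded number of vertices. In each round, the score starts at 0 and never exceeds $17\cdot\frac92$, by Lemma 1. So Step 4 makes at most $153/\zeta$ moves, each found among $n^{O(k)}$ candidates. There are $O(n/\epsilon^2)$ rounds. All prices are multiples of $\eta/23$ and are at most $2\eta K$, so all numbers have polynomial length. □

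For the rest of this section, fix one round. Let $p$ be the prices at its start, let $\mathcal A$ be the layout found in Step 4, and put
$$\mu=\lambda(|\mathcal A|-N)^+ .$$
The next lemma shows that the penalty in the score acts like a fee of $\mu$ per piece, and that Step 5 loses little weight.

**Lemma 3.** *The following hold:*

1. *If a move from $\mathcal A$ deletes the family $\mathcal D$ and inserts the family $\mathcal I$, then*
$$\sum_{S\in\mathcal I}(\operatorname{val}(S)-\mu)-\sum_{S\in\mathcal D}(\operatorname{val}(S)-\mu)\le\zeta .$$
2. *$\operatorname{val}(S)-\mu+\zeta\ge0$ for every $S\in\mathcal A$.*
3. *$w(P)\ge w(\mathcal A)-\epsilon/4$.*

*Proof.* Let $d=|\mathcal I|-|\mathcal D|$, so that $|d|\le k$. By (2), the move increases the penalty by at most $\mu d+\lambda k^2/2=\mu d+\zeta/2$. It increases the score by at most $\zeta/2$. This proves Statement 1. Statement 2 is the case $\mathcal D=\{S\}$ and $\mathcal I=\emptyset$.

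For Statement 3, we may assume that $|\mathcal A|>N$. The $N$ heaviest pieces weigh at most 3 in total, so each discarded piece weighs at most $3/N$. Applying Statement 2 to a discarded piece gives $\mu\le51/N+\zeta\le52/N$. The number of discarded pieces is therefore $\mu/\lambda\le52k^2/\epsilon$. Their total weight is at most $156k^2/(\epsilon N)$, which is at most $\epsilon/4$ by Step 1. □

We next bound the loss caused by taking vertices away from $\mathcal A$. A *block* is a piece of $\mathcal A$ or a set consisting of one uncovered vertex. The blocks partition $V$. Let $S_u$ be the block containing $u$. Put
$$z(S)=\operatorname{val}(S)-\mu+\zeta$$
for $S\in\mathcal A$, and $z(S)=0$ for the other blocks. By Lemma 3, $z$ is nonnegative.

For a triangle $S\in\mathcal A$, we have
$$\sum_{u\in S}(\operatorname{val}(S-u)-\mu)=12w(S)-24p(S)-3\mu\le z(S).$$
We can therefore choose numbers $y(u)$, for $u\in S$, such that
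$$0\le y(u)\le(\operatorname{val}(S-u)-\mu)^+,\qquad y(S)=(12w(S)-24p(S)-3\mu)^+\le z(S). \tag{3}$$
Put $y(u)=0$ for every vertex $u$ that is not in a triangle of $\mathcal A$. For a subset $R$ of a block $S$, define its *loss* by
$$
L(R)=\begin{cases}
0&\text{if }R=\emptyset,\\
z(S)-y(u)&\text{if }R=\{u\},\\
z(S)&\text{if }|R|\ge2.
\end{cases}
$$
Within each block, $L$ is nonnegative and nondecreasing under inclusion.

**Lemma 4.** *Let $\mathcal X\subseteq\mathcal Opt$ have at most $4^h$ triangles, and let $U$ be their union. Define $b(T)=(\operatorname{val}(T)-\mu-\zeta)^+$ for $T\in\mathcal Opt$. Then $b(\mathcal X)\le\sum_S L(S\cap U)$, where $S$ ranges over the blocks.*

*Proof.* Since $L$ is nonnegative and nondecreasing, we may assume that $\mathcal X\ne\emptyset$ and that $b(T)>0$ for all $T\in\mathcal X$.

Delete the family $\mathcal D$ of pieces of $\mathcal A$ that meet $U$, and insert $\mathcal X$. Also insert the pair $S-u$ for each triangle $S\in\mathcal D$ with $S\cap U=\{u\}$ and $y(u)>0$. This deletes at most $3|\mathcal X|$ pieces and inserts at most $4|\mathcal X|\le k$ pieces, so it is a move.

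Each $T\in\mathcal X$ has $\operatorname{val}(T)-\mu=b(T)+\zeta$. Each inserted pair $S-u$ has $\operatorname{val}(S-u)-\mu\ge y(u)$. Each $S\in\mathcal D$ has $\operatorname{val}(S)-\mu\le z(S)$. Thus Statement 1 of Lemma 3 gives
$$b(\mathcal X)+|\mathcal X|\zeta-\sum_{S\in\mathcal D}L(S\cap U)\le\zeta .$$
The lemma follows because $|\mathcal X|\ge1$. □

We need a version of Lemma 4 that permits repetitions. A *plan* $(\mathcal X,\mathcal R)$ consists of a finite multiset $\mathcal X$ of triangles of $\mathcal Opt$ and a finite multiset $\mathcal R$ of subsets of blocks. Its *size* is $|\mathcal X|$, and its *gain* is $b(\mathcal X)-L(\mathcal R)$. Its *surplus* at a vertex $u$ is the number of members of $\mathcal R$ containing $u$ minus the number of copies of $T_u$ in $\mathcal X$. When plans are united as multisets, their sizes, gains, and surpluses add.

**Lemma 5.** *If a plan has size at most $4^h$ and nonnegative surplus at every vertex, then its gain is at most 0.*

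*Proof.* Suppose that $R,R'\in\mathcal R$ lie in the same block $S$ and neither contains the other. We claim that
$$L(R\cup R')+L(R\cap R')\le L(R)+L(R').$$
If $R=\{u\}$ and $R'=\{v\}$, this says that $y(u)+y(v)\le z(S)$. That holds by (3) if $S$ is a triangle, and trivially if $S$ is a pair. Otherwise, we may assume that $|R|\ge2$. Then $L(R\cup R')=L(R)$ and $L(R\cap R')\le L(R')$, which proves the claim.

Replacing $R,R'$ by $R\cup R',R\cap R'$ thus preserves all surpluses and does not decrease the gain. It preserves $|\mathcal R|$ and strictly increases $\sum_{R\in\mathcal R}|R|^2$. After finitely many replacements, the nonempty members of $\mathcal R$ in each block $S$ form a chain $R_{S,1}\supseteq R_{S,2}\supseteq\cdots$. Extend each chain by empty sets. Then $R_{S,i}$ consists of the vertices of $S$ that lie in at least $i$ members of $\mathcal R$.

Let $\mathcal X_i$ be the set of triangles occurring at least $i$ times in $\mathcal X$, and let $U_i$ be their union. Since the surpluses are nonnegative, $S\cap U_i\subseteq R_{S,i}$. Lemma 4 now gives
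$$b(\mathcal X)=\sum_{i\ge1}b(\mathcal X_i)\le\sum_{i\ge1}\sum_S L(R_{S,i})=L(\mathcal R).\qquad\square$$

The next lemma expresses local optimality through two numbers per vertex.

**Lemma 6.** *There are nonnegative functions $\sigma$ and $\delta$ on $V$ with the following properties:*

1. *For every block $S$ and every $u\in S$,*
$$\sigma(S)+\delta(u)\le z(S), \tag{4}$$
$$\sigma(u)+\delta(u)\le z(S)-y(u). \tag{5}$$
*In particular, $\sigma$ and $\delta$ vanish on uncovered vertices.*
2. *With $t(T)=\sigma(T)+\delta(T)-\max_{u\in T}\delta(u)$, we have*
$$\sum_{T\in\mathcal Opt}(b(T)-t(T))^+\le\frac{153}{h}.$$

*Proof.* Let $\sigma_0(u)=0$ for all $u$. For $j\ge0$, define
$$\tau_j(u)=\min_{R:\ u\in R\subseteq S_u}\bigl(L(R)-\sigma_j(R-u)\bigr),\qquad \sigma_{j+1}(u)=\bigl(b(T_u)-\tau_j(T_u-u)\bigr)^+ .$$
We have $\sigma_1\ge\sigma_0$. Moreover, $\sigma_{j+1}\ge\sigma_j$ implies $\tau_{j+1}\le\tau_j$, which implies $\sigma_{j+2}\ge\sigma_{j+1}$. So $\sigma_j(u)$ is nondecreasing in $j$.

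Let $m_j=(4^j-1)/3$. We claim that the following hold for all $j$ and $u$:

- (a) Some plan of size at most $m_j$ has gain $\sigma_j(u)$, surplus at least $-1$ at $u$, and nonnegative surplus elsewhere.
- (b) Some plan of size at most $2m_j$ has gain $-\tau_j(u)$, surplus at least 1 at $u$, and nonnegative surplus elsewhere.

The empty plan proves (a) whenever $\sigma_j(u)=0$, and in particular for $j=0$. Assume (a) for $j$, and let $R$ attain the minimum defining $\tau_j(u)$. Unite the plans from (a) for the at most two vertices of $R-u$, and add $R$ to the second multiset. This proves (b) for $j$. If $\sigma_{j+1}(u)>0$, unite the plans from (b) for the two vertices of $T_u-u$, and add $T_u$ to the first multiset. The resulting plan has size at most $4m_j+1=m_{j+1}$ and proves (a) for $j+1$. The claim follows by induction.

For $j\le h$, the union of the plans in (a) and (b) has size less than $4^h$ and no negative surplus. By Lemma 5,
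$$0\le\sigma_j(u)\le\tau_j(u)\qquad(0\le j\le h).$$
Hence $\sigma_h(u)\le b(T_u)\le17w(T_u)$, and so $\sigma_h(V)\le51w(\mathcal Opt)\le153$. We can therefore fix $j<h$ with $\sigma_{j+1}(V)-\sigma_j(V)\le153/h$. Put $\sigma=\sigma_j$ and $\delta=\tau_j-\sigma_j$.

The choices $R=S_u$ and $R=\{u\}$ in the definition of $\tau_j(u)$ give (4) and (5), respectively. For $T\in\mathcal Opt$, let $u\in T$ maximize $\delta(u)$. Then
$$b(T)\le\sigma_{j+1}(u)+\tau_j(T-u)=t(T)+\sigma_{j+1}(u)-\sigma_j(u).$$
Since $\sigma_{j+1}\ge\sigma_j$ and the triangles of $\mathcal Opt$ are disjoint, Statement 2 follows. □

We now compare $\mathcal A$ with $\mathcal Opt$. For each vertex $u$, define a *rate* $\varphi(u)=2-\ell(u)/4$ and a *charge* $q(u)$ as in the following table.

| $\ell(u)$ | $\varphi(u)$ | $q(u)$ |
|---|---|---|
| 4 | $1$ | $4\sigma(u)+\delta(u)+\max\{\sigma(u),\delta(u)\}$ |
| 2 | $\frac32$ | $6\sigma(u)+3\delta(u)$ |
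| 1 | $\frac74$ | $\frac{15}2\sigma(u)+\frac{15}4\delta(u)$ |
| 0 | $2$ | $0$ |

We bound the total charge from above using $\mathcal A$, and from below using $\mathcal Opt$.

**Lemma 7.** $\displaystyle q(V)\le90\Bigl(w(\mathcal A)-\sum_{u\in V}\ell(u)p(u)\Bigr)-\mu\varphi(V)+\frac{27}{2}\epsilon .$

*Proof.* For a triangle $S\in\mathcal A$, adding (4) and (5) over its three vertices gives
$$4\sigma(S)+2\delta(S)\le6z(S)-y(S). \tag{6}$$
We bound $q(S)$ for each kind of piece $S\in\mathcal A$.

*Case 1: $S$ is a cheap triangle.* If $\sigma(u)\le\delta(u)$ for all $u\in S$, then $q(S)\le6z(S)-y(S)$ by (6). Otherwise, write $S=\{u,v,v'\}$ with $\sigma(u)>\delta(u)$. By (4) and (3),
$$q(S)\le5\sigma(S)+\delta(u)+2\delta(v)+2\delta(v')\le5z(S)\le6z(S)-y(S).$$
In both situations, (3) yields
$$
\begin{aligned}
q(S)&\le6\bigl(17w(S)-64p(S)-\mu+\zeta\bigr)-\bigl(12w(S)-24p(S)-3\mu\bigr)\\
&=90\bigl(w(S)-4p(S)\bigr)-3\mu+6\zeta .
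\end{aligned}
$$

*Case 2: $S$ is a costly triangle.* By (6) and (3),
$$q(S)\le\tfrac32\bigl(6z(S)-y(S)\bigr)\le90\bigl(w(S)-2p(S)\bigr)-\tfrac92\mu+9\zeta .$$

*Case 3: $S$ is a pair.* Adding (4) over its two vertices gives $2\sigma(S)+\delta(S)\le2z(S)$. Hence
$$q(S)\le\tfrac{15}2z(S)=90\bigl(w(S)-p(S)\bigr)-\tfrac{15}2\mu+\tfrac{15}2\zeta .$$

Now add these bounds over $\mathcal A$. The terms with $\zeta$ total at most $9\zeta\cdot\frac32N=\frac{27}2\epsilon$. The coefficient of $-\mu$ is $\varphi(S)$ for a triangle and $\varphi(S)+4$ for a pair. If $\mu=0$, we are done. If $\mu>0$, then $|\mathcal A|>N$, so by (1) there are fewer uncovered vertices than pairs. Each uncovered vertex has rate 2, so the coefficients of $-\mu$ total at least $\varphi(V)$. □

**Lemma 8.** *For every $T\in\mathcal Opt$, $q(T)\ge\varphi(T)\,t(T)$.*

*Proof.* Let $F=\varphi(T)$, so that $3\le F\le6$. For $u\in T$, put
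$$
c(u)=\begin{cases}
2-(F-4)^+&\text{if }\ell(u)=4,\\
3&\text{if }\ell(u)=2,\\
\frac{15}4&\text{if }\ell(u)=1,\\
F&\text{if }\ell(u)=0.
\end{cases}
$$
If $T$ has a vertex of load 1, then $F\ge\frac74+1+1=\frac{15}4$. Thus $c(u)\le F$ in all four cases.

We first check that
$$q(u)\ge F\sigma(u)+c(u)\delta(u)\qquad(u\in T). \tag{7}$$
For loads 1 and 2, this follows from $F\le6$. For load 0, both sides vanish. If $\ell(u)=4$, then $F\le5$, so $\theta=(F-4)^+$ lies in $[0,1]$. Since $\max\{\sigma(u),\delta(u)\}\ge\theta\sigma(u)+(1-\theta)\delta(u)$, we get $q(u)\ge(4+\theta)\sigma(u)+(2-\theta)\delta(u)$. This implies (7).

We next check that $c(T)\ge2F$. For loads $4,2,1,0$, the difference $c(u)-2\varphi(u)$ equals
$$-(F-4)^+,\qquad0,\qquad\tfrac14,\qquad F-4,$$
respectively. The last number is nonnegative whenever $T$ has a vertex of load 0. So we need only consider the situation where $F>4$ and $T$ has a vertex of load 4. There is then exactly one such vertex, because two would force $F\le4$. We distinguish two cases.

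*Case 1: Another vertex of $T$ has load 0.* Its difference cancels the only negative difference.

*Case 2: The other two vertices have loads in $\{1,2\}$.* If $i$ of them have load 1, then $F=4+i/4$. The three differences sum to $-i/4+i/4=0$.

Hence $c(T)\ge2F$. The numbers $F-c(u)$ are therefore nonnegative and sum to at most $F$. By (7),
$$q(T)\ge F\sigma(T)+F\delta(T)-\sum_{u\in T}(F-c(u))\delta(u)\ge F\,t(T).\qquad\square$$

For $T\in\mathcal Opt$, let $r_p(T)=(17w(T)-64p(T))^+$. The following inequality summarizes what one round achieves.

**Lemma 9.** $\displaystyle w(\mathcal A)\ge\sum_{u\in V}\ell(u)p(u)+\frac1{90}\sum_{T\in\mathcal Opt}\Bigl(6-\frac{\ell(T)}4\Bigr)r_p(T)-\frac\epsilon2 .$

*Proof.* We have $r_p(T)\le\operatorname{val}(T)^+\le b(T)+\mu+\zeta$ and $0<\varphi(T)=6-\ell(T)/4\le6$. By Lemmas 6 and 8,
$$\sum_{T\in\mathcal Opt}\varphi(T)r_p(T)\le q(V)+\frac{918}{h}+\mu\varphi(V)+6\epsilon .$$
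Substitute the bound of Lemma 7. The terms with $\mu$ cancel, leaving
$$\sum_{T\in\mathcal Opt}\varphi(T)r_p(T)\le90\Bigl(w(\mathcal A)-\sum_{u\in V}\ell(u)p(u)\Bigr)+\frac{918}h+\frac{39}2\epsilon .$$
Since $h\ge41/\epsilon$, the last two terms total less than $45\epsilon$. Dividing by 90 completes the proof. □

## 5 Analysis of the Approximation Ratio

It remains to average Lemma 9 over the rounds. Consider a round with prices $p$, layout $\mathcal A$, and recorded packing $P$. For each vertex $u$, put
$$g(u)=\ell(u)-\frac{64}{23},\qquad D(u)=p(u)-\frac{r_p(T_u)}{360}.$$
Then $|g(u)|<3$, and $6-\ell(T)/4=\frac{90}{23}-g(T)/4$ for every triangle $T$. So Lemma 9 can be rewritten as
$$w(\mathcal A)\ge\frac1{23}\sum_{T\in\mathcal Opt}\bigl(64p(T)+r_p(T)\bigr)+\sum_{u\in V}D(u)g(u)-\frac\epsilon2 .$$
By definition, $64p(T)+r_p(T)\ge17w(T)$. Together with Statement 3 of Lemma 3, this gives
$$w(P)\ge\frac{17}{23}w(\mathcal Opt)+\sum_{u\in V}D(u)g(u)-\frac{3\epsilon}4 . \tag{8}$$

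To bound the sum in (8), we use the nonnegative potential
$$\Phi(p)=\frac12\sum_{u\in V}p(u)^2+\frac1{2\cdot64\cdot360}\sum_{T\in\mathcal Opt}r_p(T)^2,$$
whose gradient is $D$. Let $p'$ be the prices after Step 6, and let $\Delta=p'-p$. Then $|\Delta(u)|\le3\eta$ for all $u$. Apply (2) with $x=17w(T)-64p(T)$ and $d=-64\Delta(T)$, and use $\Delta(T)^2\le3\sum_{u\in T}\Delta(u)^2$. We obtain
$$\Phi(p')-\Phi(p)\le\sum_{u\in V}D(u)\Delta(u)+\Bigl(\frac12+\frac4{15}\Bigr)\sum_{u\in V}\Delta(u)^2\le\sum_{u\in V}D(u)\Delta(u)+9n\eta^2 .$$

If $p(u)+\eta g(u)\ge0$, then $\Delta(u)=\eta g(u)$. Otherwise, $D(u)\le p(u)<3\eta$ and $0<\Delta(u)-\eta g(u)\le3\eta$. In both cases, $D(u)\Delta(u)\le\eta D(u)g(u)+9\eta^2$. Consequently,
$$\sum_{u\in V}D(u)g(u)\ge\frac{\Phi(p')-\Phi(p)}{\eta}-18n\eta . \tag{9}$$

The differences of $\Phi$ in (9) telescope over the $K$ rounds. The final potential is nonnegative, and by Lemma 1 the initial potential is at most $51^2/46080<1$. Hence the average of the left side of (9) over the rounds is at least
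$$-\frac1{\eta K}-18n\eta\ge-\frac\epsilon8-\frac\epsilon8=-\frac\epsilon4 .$$
By (8), the recorded packings have average weight at least $\frac{17}{23}w(\mathcal Opt)-\epsilon$. Since $w(\mathcal Opt)\ge1$, the packing output in Step 7 has weight at least $(\frac{17}{23}-\epsilon)\,w(\mathcal Opt)$. With Lemma 2, this establishes our result.

**Theorem 1.** *For every constant $\epsilon>0$, MTP with arbitrary nonnegative rational edge weights has a deterministic polynomial-time approximation algorithm with ratio $\frac{17}{23}-\epsilon$. In particular, the ratio $0.739$ is achievable in deterministic polynomial time.*
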